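# On the 0/1 Knapsack Polytope with Unit Items and Large Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a 0/1 knapsack polytope with $n$ items and capacity $b$ in which every weight is equal to 1 or greater than $b/3$. Weismantel described this polytope when the weights different from 1 are all at most $b/2$ or all greater than $b/2$, and asked whether such ranges can be combined. We give a complete linear description for the combined range and, more generally, whenever no three items of weight different from 1 fit together. For these polytopes we determine all facets and solve the separation problem with $O(n\log n)$ arithmetic operations.

In each of these facets the nonzero coefficients of the unit items are equal. We also determine how far this property extends. If every weight is equal to a fixed integer $\mu$ or lies in a fixed range $(\alpha b,\beta b]$, then it always holds for the items of weight $\mu$ if and only if $\alpha\ge 1/2$, or $\mu=1$ and $\alpha\ge1/3$. In all other cases any prescribed positive integers occur, together with 1, as coefficients of these items in a facet of an instance of polynomial size.

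**Keywords:** complete description, facets, knapsack polytope, separation, weight inequalities

## 1 Introduction and Notation

Inequalities for the 0/1 knapsack polytope are a standard tool in integer programming. The classical ones are obtained by lifting from minimal covers ([B75], [HJP75], [W75]) and from $(1,k)$-configurations ([P80]). Explicit complete descriptions are known only for special weights, for instance for two different weights ([We96]), divisible weights ([PW98]) and weakly superincreasing weights ([LS92]). A survey is given in [H20].

A further family was introduced by Weismantel [We97]. Let $B^u$ be the set of integers in $(\frac b{u+1},\frac bu]$. Write $P^u$ for a knapsack polytope with weights in $\{1\}\cup B^u$, and $P^{u,v}$ for one with weights in $\{1\}\cup B^u\cup B^v$. The main theorem of [We97] is a complete description of $P^2$, and one of $P^1$ follows from its proof. The paper closes by asking whether a description of $P^{u,v}$ can be derived from descriptions of $P^u$ and $P^v$.

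Two later results are close to this question. Bader, Hildebrand, Weismantel and Zenklusen [BHWZ18] combine $B^u$ with a range of larger weights, but have no unit items. Bhowmik and Jayaswal [BJ25] extend the description of $P^1$ to small items of an arbitrary common weight, while all other weights still exceed $b/2$. To our knowledge no description of $P^{1,2}$ has been given.

We prove the following.

1. One family of inequalities, together with the bounds and a cardinality constraint, describes every knapsack polytope in which no three non-unit items fit together. This contains $P^1$, $P^2$ and $P^{1,2}$. The weights may even be arbitrary if the bound of two non-unit items is imposed as an additional constraint (Section 2).
2. The facets of these polytopes can be listed exactly (Section 3).
3. The structure breaks down if the threshold $b/3$ is lowered by any fixed fraction of $b$, or if the weight 1 is replaced by any $\mu\ge2$. In particular, for every $u\ge3$ the unit items in a facet of a polytope $P^u$ can carry arbitrarily prescribed coefficients (Section 4).
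4. For the polytopes in 1, separation takes $O(n\log n)$ arithmetic operations, independently of $b$ (Section 5).

The main step is to write the non-unit part of a fractional point as a convex combination of pairs of items, in a way that is best possible for all sets of unit items at once. Matching light with heavy items is a classical rearrangement idea (cf. [Lo53]). It needs a correction here, because an item cannot be matched with itself. The unit items are then filled in by Edmonds' greedy argument [E70].

### Notation

Let $U$ be a set of *unit items*, each of weight 1, with variables $x_i$. Let $H=\{1,\dots,k\}$ be a set of further items with variables $y_h$ and integer weights $1\le w_1\le\dots\le w_k\le b$. We put $n=|U|+k$, $x(T)=\sum_{i\in T}x_i$ and $t^+=\max\{t,0\}$. For $\ell\ge1$ let $H_\ell=\{h\in H\mid w_h\ge\ell\}$. A *root* of a valid inequality is a feasible 0/1 point that satisfies it with equality.

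We add a dummy item $0$ with $w_0=0$. A *pair* is either $ij$ with $0\le i<j\le k$, or $00$. For a pair $e=ij$ let $\chi^e\in\{0,1\}^H$ be the incidence vector of $\{i,j\}\cap H$. Its weight is $w(e)=w_i+w_j$, and its *residual capacity* is $R(e)=b-w(e)$. The pair *fits* if $R(e)\ge0$. The vectors $\chi^e$ are the integral points of
$$Y=\{y\in[0,1]^H\mid y(H)\le2\}.$$

## 2 A Complete Description of $P^{1,2}$

We study the full-dimensional polytope
$$Q=\operatorname{conv}\{(x,y)\in\{0,1\}^U\times\{0,1\}^H\mid x(U)+w^Ty\le b,\ y(H)\le2\}.$$
If no three items of $H$ fit together, then $Q$ is an ordinary knapsack polytope. The following example shows what its facets can look like.

**Example 2.1.** The constraint
$$x_1+\dots+x_6+11y_1+12y_2+14y_3+16y_4+19y_5+27y_6\le30$$
has three weights in $B^2$ and three in $B^1$. We shall see that
$$x_1+x_2+x_3+x_4+4y_1+5y_2+4y_3+6y_4+9y_5+10y_6\le13$$
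defines a facet. The item of weight 12 has a larger coefficient than the item of weight 14.

Fix an integer $r\ge0$ and a *level* $\ell\in\{1,\dots,\lceil r/2\rceil\}$. At this level we call $h\in\{0,\dots,k\}$ *low* if $w_h<\ell$, *high* if $w_h>r-\ell$, and *medium* otherwise. The dummy is always low, and there is no medium item if $\ell=(r+1)/2$. Define
$$D_\ell(y)=\begin{cases}y(H_\ell)+y(H_{r+1-\ell})-2&\text{if }\ell\le r/2,\\ y(H_\ell)-1&\text{if }\ell=(r+1)/2,\end{cases}$$
and, for every medium item $p$,
$$C_{\ell,p}(y)=y_p+y(H_{r+1-\ell})-1.$$

A *level function of order $r$* is a function
$$L(y)=\sum_{h\in H}(w_h-r)^+y_h+\sum_{\ell=1}^{\lceil r/2\rceil}L_\ell(y),$$
where each $L_\ell$ is chosen independently as $0$, as $D_\ell$, or as one of the $C_{\ell,p}$. For $r<0$ the only level function of order $r$ is $w^Ty-r$. A *level inequality* is an inequality
$$x(T)+L(y)\le|T|,$$
where $T\subseteq U$ may be empty and $L$ is a level function of order $b-|T|$.

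In Example 2.1 we have $r=26$. The inequality is obtained from $D_8,D_9,D_{10},D_{11}$ and $C_{12,2}$, with $L_\ell=0$ at all other levels.

Choosing $L_\ell=0$ throughout gives the weight inequalities of [Le93] and [We97]. Coefficients that alternately rise and stay constant in a mirrored pattern, with one exceptional item, already appear in the recursion principle of [We97] for $P^2$. Level functions produce such patterns without a recursion and without conditions on the weights.

**Proposition 2.2.** *If $L$ is a level function of order $r$, then $L(\chi^e)\le(w(e)-r)^+$ for every pair $e$. All level inequalities are valid for $Q$.*

**Proof.** The first claim is clear for $r<0$, so let $r\ge0$. From $w^Ty=\sum_{\ell\ge1}y(H_\ell)$ we get
$$w^Ty-r=\sum_{h\in H}(w_h-r)^+y_h+\sum_{\ell=1}^{\lceil r/2\rceil}D_\ell(y).\tag{1}$$
The value $D_\ell(\chi^e)$ is the number of high members of $e$ minus the number of low members, halved if $\ell=(r+1)/2$. Here the dummy counts twice in $00$.

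If $D_\ell(\chi^e)>0$, then one member is high and the other is not low, so $w(e)\ge(r-\ell+1)+\ell>r$. If $D_\ell(\chi^e)<0$, then one member is low and the other is not high, so $w(e)<r$. The first sum in (1) is positive at $\chi^e$ only if $w(e)>r$. Thus at $y=\chi^e$ every nonzero term on the right of (1) has the sign of $w(e)-r$, and therefore
$$(w(e)-r)^+=\sum_{h\in H}(w_h-r)^+\chi^e_h+\sum_{\ell=1}^{\lceil r/2\rceil}D_\ell(\chi^e)^+.\tag{2}$$

Moreover $C_{\ell,p}(\chi^e)\le1$, with equality only if $e$ consists of two high items or of $p$ and a high item. In both cases $D_\ell(\chi^e)\ge1$. Hence $L_\ell(\chi^e)\le D_\ell(\chi^e)^+$ for every choice of $L_\ell$, and the first claim follows from (2).

Finally, let $(x,\chi^e)$ be feasible and $r=b-|T|$. Then
$$x(T)\le\min\{|T|,R(e)\}=|T|-(w(e)-r)^+\le|T|-L(\chi^e).\qquad\blacksquare$$

**Theorem 2.3.** *The polytope $Q$ is completely described by the level inequalities together with*
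$$x\ge0,\qquad 0\le y\le1,\qquad y(H)\le2.$$
*In particular, this system describes every 0/1 knapsack polytope in which no three non-unit items fit together, and hence $P^{1,2}$.*

The proof uses three lemmas. We say that the pair $ij$ *encloses* the pair $i'j'$ if $i\le i'$ and $j'\le j$. A set $G$ of pairs is *nested* with *pivot* $p\in\{0,\dots,k\}$ if the following hold.

- (N1) Every $ij\in G$ satisfies $i\le p\le j$.
- (N2) The pairs of $G$ that avoid $p$ are totally ordered by enclosure, and each of them encloses all pairs of $G$ that contain $p$.

**Lemma 2.4.** *Every $y\in Y$ is a convex combination $\sum_{e\in G}\lambda_e\chi^e$ with $G$ nested and all $\lambda_e>0$.*

**Proof.** If $y(H)\le1$, take $\lambda_{0h}=y_h$ and $\lambda_{00}=1-y(H)$, omit the zero terms, and use the pivot $0$.

Otherwise put $y_0=2-y(H)<1$. Cut $[0,2]$ into consecutive intervals $I_0,\dots,I_k$ of lengths $y_0,\dots,y_k$. Write $\iota(t)=h$ for $t\in I_h$, ignoring the finitely many endpoints. Let $p$ be the least index with $y_0+\dots+y_p\ge1$. Then $p\ge1$ and $I_p\subseteq[1-y_p,1+y_p]\subseteq[0,2]$. We assign

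- to each $t\in(0,1-y_p)$ the pair formed by $\iota(t)$ and $\iota(2-t)$;
- to each $t\in(1-y_p,1+y_p)\setminus I_p$ the pair formed by $p$ and $\iota(t)$.

In the first case $\iota(t)<p<\iota(2-t)$, so the two members are distinct in both cases. Let $\lambda_e$ be the measure of the set of points to which $e$ is assigned. These numbers sum to $(1-y_p)+y_p=1$.

The pairs containing $p$ have total measure $y_p$. For $h\ne p$, each point of $I_h$ is used exactly once. Hence $\sum_e\lambda_e\chi^e=y$. Since $\iota$ is nondecreasing, the pairs with $\lambda_e>0$ satisfy (N1) and (N2). $\blacksquare$

**Lemma 2.5.** *For every nested set $G$ and every integer $r$ there is a level function $L$ of order $r$ with $L(\chi^e)=(w(e)-r)^+$ for all $e\in G$.*

**Proof.** We may assume $r\ge0$. By (2) it suffices to find, at each level $\ell$, a choice of $L_\ell$ with $L_\ell(\chi^e)=D_\ell(\chi^e)^+$ for all $e\in G$. If $D_\ell\le0$ on $G$ we choose $0$, and if $D_\ell\ge0$ on $G$ we choose $D_\ell$.

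In the remaining case $G$ contains a pair $ij$ with $i$ low and $j$ not high, and a pair $i'j'$ with $j'$ high and $i'$ not low. The pivot satisfies $i'\le p\le j$, so it is medium. Since $i<i'$ and $j<j'$, neither of the two pairs encloses the other. By (N2) both contain $p$.

Every pair of $G$ that avoids $p$ therefore encloses both of them, and so consists of a low and a high item. On such a pair $C_{\ell,p}$ and $D_\ell^+$ both vanish. On a pair formed by $p$ and another item $h$, both are equal to 1 if $h$ is high and to 0 otherwise. So we choose $L_\ell=C_{\ell,p}$. $\blacksquare$

The last lemma is a special case of the formula for sums of polymatroids [E70]. For an integer $R\ge0$ let $X(R)=\operatorname{conv}\{x\in\{0,1\}^U\mid x(U)\le R\}$.

**Lemma 2.6.** *Let $R_e$ be finitely many nonnegative integers and let $\lambda_e\ge0$. Suppose that $x\ge0$ and*
$$x(T)\le\sum_e\lambda_e\min\{|T|,R_e\}\quad\text{for all }T\subseteq U.$$
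*Then $x=\sum_e\lambda_ex^e$ for some points $x^e\in X(R_e)$.*

**Proof.** We show that no vector $a$ separates $x$ from the polytope $\sum_e\lambda_eX(R_e)$. Number the items so that $a_1\ge\dots\ge a_s$ are the positive entries of $a$. Put $T_t=\{1,\dots,t\}$, $\delta_s=a_s$, and $\delta_t=a_t-a_{t+1}$ for $t<s$. Let $g^e\in X(R_e)$ be the incidence vector of the first $\min\{s,R_e\}$ items. Then
$$a^Tx\le\sum_{t=1}^s\delta_t\,x(T_t)\le\sum_e\lambda_e\sum_{t=1}^s\delta_t\min\{t,R_e\}=\sum_e\lambda_e\,a^Tg^e.\qquad\blacksquare$$

**Proof of Theorem 2.3.** The system is valid by Proposition 2.2. For $y\in Y$ take $G$ and $\lambda$ from Lemma 2.4, and define
$$\psi(t)=\sum_{e\in G}\lambda_e\min\{t,R(e)\}.$$
By Proposition 2.2 and Lemma 2.5, the maximum of $L(y)$ over the level functions of order $b-t$ is
$$\sum_{e\in G}\lambda_e(w(e)-b+t)^+=t-\psi(t).$$
Hence, for every $x$ and every $T\subseteq U$,
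$$\max_L\ \bigl(x(T)+L(y)-|T|\bigr)=x(T)-\psi(|T|),\tag{3}$$
where $L$ ranges over the level functions of order $b-|T|$.

Now let $(x,y)$ satisfy the system. By (3) we have $x(T)\le\psi(|T|)$ for all $T$. For $T=\emptyset$ this reads $\sum_e\lambda_e\min\{0,R(e)\}\ge0$, so all pairs of $G$ fit. Lemma 2.6 gives points $x^e\in X(R(e))$ with $x=\sum_e\lambda_ex^e$. Each $(x^e,\chi^e)$ lies in $Q$, and so does $(x,y)=\sum_e\lambda_e(x^e,\chi^e)$. $\blacksquare$

The proof also allows the unit items to be bounded integer variables or to be subject to a matroid constraint.

**Corollary 2.7.** *Let $\rho:2^U\to\mathbb Z$ be nondecreasing and submodular with $\rho(\emptyset)=0$. In the definition of $Q$, replace $x\in\{0,1\}^U$ by the conditions $x\in\mathbb Z_+^U$ and $x(T)\le\rho(T)$ for all $T\subseteq U$. The resulting polytope is described by $x\ge0$, $y\in Y$ and the inequalities $x(T)+L(y)\le\rho(T)$, where $L$ is a level function of order $b-\rho(T)$.*

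**Proof.** Replace $|T|$ by $\rho(T)$ in the arguments above. In Lemma 2.6, let $X(R_e)$ be the integral polymatroid with rank function $\min\{\rho,R_e\}$, and let $g^e$ be its greedy vector [E70]. This vector vanishes outside $T_s$ and satisfies $g^e(T_t)=\min\{\rho(T_t),R_e\}$ for $t\le s$, which is all that the proof uses. $\blacksquare$

## 3 The Facets of $Q$

Many level inequalities are redundant. We now single out those that define facets, assuming that $U$ and $H$ are nonempty.

A *frame* is a set of pairs of one of two kinds. The first kind is the star $\{00,01,\dots,0k\}$. For the second kind, take a sequence of pairs
$$i_0j_0=0k,\quad i_1j_1,\quad\dots,\quad i_sj_s\qquad(s\ge0),$$
in which each step either raises the first member by one or lowers the second member by one. Choose $p$ with $i_s<p<j_s$, and add the pairs formed by $p$ and $h$ for all $h\ne p$ with $i_s\le h\le j_s$.

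A frame is nested and has $k+1$ pairs. As a graph on $\{0,\dots,k\}$ it is connected and contains a loop or a triangle. Connected graphs with a single odd cycle play the same role in triangulations of the second hypersimplex [DST95].

**Lemma 3.1.**

*(i) Every nested set is contained in a frame.*

*(ii) For every frame $G$ and every $T\subseteq U$, the equations*
$$c_0=0,\qquad c_i+c_j+\min\{|T|,R(ij)\}=\gamma\quad(ij\in G)\tag{4}$$
*have a unique solution, and $x(T)+\sum_{h\in H}c_hy_h\le\gamma$ is a level inequality.*

**Proof.** (i) Let $p$ be the pivot. If $p=0$ or $k=1$, the set lies in the star. If $p=k\ge2$, all its pairs contain $k$, and it lies in the frame with sequence $0k,1k,\dots,(k-2)k$ and pivot $k-1$.

If $0<p<k$, extend the chain of pairs avoiding $p$ to a sequence from $0k$ to its innermost member. If the chain is empty, use the sequence consisting of $0k$ alone. By (N2), the frame with this sequence and pivot $p$ contains the given set.

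(ii) The equations prescribe $z_i+z_j$ on the edges of $G$, where $z_i=c_i-\gamma/2$. The loop or triangle determines $z$ on its own vertices. The remaining edges form trees attached to it and determine the other values one at a time. Then $\gamma=-2z_0$ and $c_i=z_i-z_0$. By Lemma 2.5, some level inequality with the set $T$ has coefficients satisfying (4). By uniqueness it is the stated inequality. $\blacksquare$

We call the inequality in (ii) the *frame inequality* of $(T,G)$. Different frames may give the same inequality.

**Theorem 3.2.** *Apart from $x_i\ge0$, the facet defining inequalities of $Q$ that involve a unit item are, up to positive multiples, exactly the frame inequalities of those $(T,G)$ for which $T\neq\emptyset$, all pairs of $G$ fit, and*

*(a) $T=U$, or $R(e)>|T|$ for some $e\in G$;*

*(b) $|T|=1$, or $0<R(e)<|T|$ for some $e\in G$.*

**Proof.** Let $(T,G)$ satisfy the conditions, and let $a^Tx+d^Ty=\delta$ hold for all roots of the frame inequality. By (4), for $e\in G$ every feasible point $(x,\chi^e)$ with $x(T)=\min\{|T|,R(e)\}$ is a root.

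If $T\ne U$, the pair in (a) gives roots with and without any chosen item of $U\setminus T$. So $a$ vanishes outside $T$. If $|T|\ge2$, the pair in (b) gives a root for every subset of $T$ of size $R(e)$. So $a$ is constant on $T$. After subtracting a multiple of the frame equation we may assume $a=0$. With $d_0=0$, we then have $(d_i-\delta/2)+(d_j-\delta/2)=0$ for all $ij\in G$. As in Lemma 3.1 (ii), this forces $\delta=0$ and $d=0$. Hence the inequality defines a facet.

Conversely, let $F$ be a facet of the stated kind. By Theorem 2.3 it is induced by a level inequality $x(T)+c^Ty\le\gamma$ with $T\ne\emptyset$. Choose $(x,y)\in F$ such that

- the entries of $x$ are nonzero and pairwise different, and
- $y$ is not in the affine hull of $k$ or fewer vectors $\chi^e$.

This is possible because the excluded points lie in finitely many hyperplanes, none of which is the affine hull of $F$.

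Take $G$, $\lambda$ and $\psi$ as in the proof of Theorem 2.3. All pairs of $G$ fit, and $|G|\ge k+1$. By Lemma 3.1 (i), $G$ is a frame. Furthermore,
$$\gamma=x(T)+c^Ty\le\sum_{e\in G}\lambda_e\bigl(\min\{|T|,R(e)\}+c^T\chi^e\bigr)\le\gamma,$$
since validity bounds each bracket by $\gamma$. Therefore (4) holds and $x(T)=\psi(|T|)$.

If (a) fails, then $x(U)\le\psi(|U|)=\psi(|T|)=x(T)$, so $x$ vanishes on the nonempty set $U\setminus T$. If (b) fails, then $|T|\ge2$ and $x(T)=\psi(|T|)=|T|\psi(1)$. Since $x_i\le\psi(1)$ for all $i$, the vector $x$ is then constant on $T$. Both conclusions contradict the choice of $x$. $\blacksquare$

**Example 3.3.** In Example 2.1 take $|T|=4$, the sequence $06,05,15,14$ and the pivot 2. The frame consists of $06,05,15,14,12,23,24$, with residual capacities $3,11,0,3,7,4,2$. The conditions of Theorem 3.2 hold, and (4) gives $c=(4,5,4,6,9,10)$ and $\gamma=13$.

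The remaining facets are also facets of the polytope without unit items, for which see [OH98] and [BHWZ18]. We record which of them occur in $Q$. Put $w_{k+1}=b$.

**Proposition 3.4.** *The facets of $Q$ that involve no unit item are induced exactly by the following inequalities:*

*(i) $y_h\ge0$ for $h\in H$;*

*(ii) $y(K)\le1$, where $K\subseteq H$ is maximal among the subsets of $U\cup H$ in which no two items fit together;*

*(iii) $\sum_{h=p}^qy_h+2\sum_{h=q+1}^ky_h\le2$, where $p\ge1$, $p+2\le q\le k$ and*
$$w_{p-1}+w_{q+1}\le b<w_p+w_{q+1},\qquad w_p+w_q\le b,$$
$$w_{p+1}+w_{p+2}\le b,\qquad\min\{w_p+w_{p+1},\,w_{q+1}\}<b.$$

**Proof.** The inequalities (i) define facets, since $Q$ contains $0$ and all unit vectors. A level inequality with $T=\emptyset$ is the sum of the valid inequalities $L_\ell(y)\le0$. By Theorem 2.3, every other facet in question is thus induced by one of these, by $y_h\le1$, or by $y(H)\le2$. Up to scaling, it has the form $y(K)\le1$ or the form in (iii) with $p\le q$.

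The inequality $y(K)\le1$ is valid if and only if no two items of $K$ fit together. If $K$ is not maximal, it is dominated. If $K$ is maximal, we obtain $n$ affinely independent roots by taking each item of $K$ alone and each other item with a suitable item of $K$.

The inequality in (iii) is valid if and only if $b<w_p+w_{q+1}$. Suppose that it defines a facet. Then every variable with coefficient zero equals 1 in some root. Applied to item $p-1$ and to a unit item, this gives $w_{p-1}+w_{q+1}\le b$ (which is trivial for $p=1$) and the last condition.

Next consider the graph of fitting pairs on $\{p,\dots,q\}$. It has no bipartite component, since the colour classes $A,B$ of such a component would satisfy $y(A)=y(B)$ in all roots. So $q$ is not isolated, and some edge avoids $p$. This gives $q\ge p+2$, $w_p+w_q\le b$ and $w_{p+1}+w_{p+2}\le b$.

Conversely, under these conditions the graph is connected and contains a triangle. An equation $a^Tx+d^Ty=\delta$ that holds for all roots then has $d_h=\delta/2$ for $p\le h\le q$. It also has $d_h=\delta$ for $h>q$, $d_h=0$ for $h<p$, and $a=0$. So it is a multiple of the given one. $\blacksquare$

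## 4 Other Ranges of Weights

Written as $x(T)+c^Ty\le\gamma$, a level inequality has integer coefficients with $0\le c_h\le w_h$ and $\gamma\le b$, as comparison with (1) shows. The unit items have only the coefficients 0 and 1. One might hope for a similar description of $P^3$, or for small items of weight 2. The next theorem decides this for every range of weights.

For an integer $\mu\ge1$ and reals $0\le\alpha<\beta\le1$, let $\mathcal K(\mu,\alpha,\beta)$ be the class of 0/1 knapsack polytopes with $b\ge\mu$ in which every weight equals $\mu$ or lies in $(\alpha b,\beta b]$. Items of weight $\mu$ are called *small*.

**Theorem 4.1.**

*(i) Suppose that $\alpha\ge1/2$, or that $\mu=1$ and $\alpha\ge1/3$. Then in every facet defining inequality of a polytope in $\mathcal K(\mu,\alpha,\beta)$, all nonzero coefficients of small items are equal.*

*(ii) In every other case, let $v_1,\dots,v_s$ be arbitrary positive integers and put $\sigma=\sum_i(1+\log_2v_i)$. Then some polytope in $\mathcal K(\mu,\alpha,\beta)$ has a facet defining inequality in which all of $1,v_1,\dots,v_s$ occur as coefficients of small items. Its capacity and its number of items are $O(\sigma^4)$, with a constant depending only on $\mu,\alpha,\beta$.*

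**Proof.** (i) The case $\mu=1$, $\alpha\ge1/3$ follows from Theorem 2.3. The case $\alpha\ge1/2$ is the one treated in [BJ25], and we include a short argument.

Let $H$ be the set of items that are not small. At most one of them fits. Put $R_h=\lfloor(b-w_h)/\mu\rfloor$ for $0\le h\le k$. The inequalities $x\ge0$, $y\ge0$, $y(H)\le1$ and
$$x(T)\le(1-y(H))\min\{|T|,R_0\}+\sum_{h\in H}y_h\min\{|T|,R_h\},$$
for all sets $T$ of small items, are valid. By Lemma 2.6 they describe the polytope.

(ii) See the Appendix. $\blacksquare$

**Corollary 4.2.** *Fix $u\ge3$. For every $s\ge1$ there is a polytope $P^u$ with capacity and number of items $O(s^4)$ that has a facet in which each of $1,2,4,\dots,2^s$ is the coefficient of a unit item.*

**Proof.** Apply the construction in the Appendix to $\mathcal K(1,\frac1{u+1},\frac1u)$ and the single number $2^s$. The set $V$ of coefficients obtained there contains all smaller powers of two. $\blacksquare$

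Knapsack facets with exponentially large coefficients are known; see for instance the Fibonacci-type inequalities in [CZ22], where the weights grow exponentially as well. In Corollary 4.2 the capacity is polynomial, the items concerned all have weight 1, and at most $u$ other items fit together.

## 5 The Separation Problem

A linear function can be optimized over $Q$ by enumerating the pairs, so the ellipsoid method separates over $Q$ in polynomial time [GLS88]. Identity (3) gives a direct method.

**Theorem 5.1.** *With $O(n\log n)$ arithmetic operations and comparisons one can decide whether a given point $(x,y)$ lies in $Q$ and, if not, find a violated inequality of the system in Theorem 2.3. If $x\ge0$ and $y\in Y$, the inequality found is a most violated level inequality.*

**Proof.** After checking $x\ge0$ and $y\in Y$, perform the following steps.

- Sort $H$ by weight and compute $G$ and $\lambda$ as in Lemma 2.4.
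- Sort the numbers $R(e)$, $e\in G$. Compute $\psi(0)$, and then $\psi(1),\dots,\psi(|U|)$ from
$$\psi(t+1)-\psi(t)=\sum_{e:\,R(e)>t}\lambda_e.$$
- Sort $x$, and let $T_t$ index its $t$ largest entries. Find $t\in\{0,\dots,|U|\}$ that maximizes $x(T_t)-\psi(t)$.
- If the maximum is at most 0, report $(x,y)\in Q$. Otherwise extend $G$ to a frame $G'$ and return the frame inequality of $(T_t,G')$.

By (3), the maximum is the largest violation of a level inequality. By Lemma 3.1 the returned inequality is a level inequality, and by (4) its violation is $x(T_t)-\psi(t)$. Correctness now follows from Theorem 2.3.

The set $G$ has at most $k+1$ pairs and is found by one scan of the intervals from both ends. Extending it to a frame and solving (4) take $O(k)$ operations. So all steps other than sorting take linear time. $\blacksquare$

## Conclusions

Theorem 2.3 answers Weismantel's question for the ranges $B^1$ and $B^2$, and Section 3 identifies the facets. Every other choice of two ranges includes some $B^u$ with $u\ge3$. For these we give no description, and Theorem 4.1 shows that any description must allow arbitrary coefficients on the unit items. This is not a computational obstacle, since for fixed $u$ and $v$ one can still optimize over $P^{u,v}$ in polynomial time. It remains open how well the inequalities with coefficients 0 and 1 on the unit items approximate $P^u$ for $u\ge3$.

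## Appendix

**Proof of Theorem 4.1 (ii).** Put $d=3$ if $\mu=1$, and $d=2$ if $\mu\ge2$. By hypothesis $\alpha<1/d$.

We arrange large items in $d\times d$ arrays so that each row and each column gives a root. Comparing the rows with the columns then forces a linear equation on the coefficients of the small items. Expressing equations through line sums is in the spirit of [DO06], and the use of two scales in the weights is familiar from reductions to 3-partition [GJ79].

*Step 1: the coefficients.* Let $V$ be the smallest set that contains $3,v_1,\dots,v_s$ and that contains $\lfloor v/2\rfloor$ and $\lceil v/2\rceil$ along with every $v\ge2$. Then $1,2\in V$. After $t$ halvings a number $v$ has become $\lfloor v/2^t\rfloor$ or $\lceil v/2^t\rceil$, so $q:=|V|=O(\sigma)$.

Let $A=\max V$. Let $a_1\le a_2\le\cdots$ be the sequence that lists every element of $V$ twice and then continues with $A$. For an integer $z$ put
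$$\tau(z)=\lceil z/\mu\rceil^+,\qquad\Phi(z)=\sum_{t=1}^{\tau(z)}a_t.$$
Since $a_t=A$ for $t>2q$, we have
$$\Phi(z)\ge\max\{0,\ A(z/\mu-2q)\}.\tag{5}$$

For $v\in V\setminus\{1\}$ let $i=i(v)$ be the first index with $a_i=v$. Let $j=j(v)$ be the index with $a_j=\lfloor v/2\rfloor$ and $a_{j+1}=\lceil v/2\rceil$. It exists because these two values are equal or consecutive integers. Then $i,j\le2q$ and $a_i=a_j+a_{j+1}$.

*Step 2: the arrays.* For each $v\in V\setminus\{1\}$ take a $d\times d$ array of cells, and let $E$ be the set of all cells. A *line* is a row or a column of one of the arrays. For the array of $v$ we prescribe the following sums.

| | row sums | column sums |
|---|---|---|
| $\mu=1$ | $i,\ \ j-1,\ \ 0$ | $i-1,\ \ j+1,\ \ -1$ |
| $\mu\ge2$ | $\mu i,\ \ \mu(j-1)$ | $\mu(i-1)-1,\ \ \mu j+1$ |

The row sums and the column sums have the same total. Their $\tau$-values are $i,j-1$ for the rows and $i-1,j+1$ for the columns, each followed by $0$ if $\mu=1$. Since $a_i=a_j+a_{j+1}$, their $\Phi$-values also have the same total.

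Integer row and column sums with equal totals are realized by an integer matrix supported on the first row and column. Hence there are $\zeta,\kappa\in\mathbb Z^E$ such that $\zeta$ has the prescribed line sums and $\kappa(S)=\Phi(\zeta(S))$ for every line $S$. Their entries are $O(q)$ and $O(qA)$, respectively. Fix an integer constant $\Gamma$ such that
$$|\zeta(S)|\le\mu\Gamma q,\qquad|\kappa(S)|\le\Gamma qA\qquad\text{for all }S\subseteq E\text{ with }|S|=d.$$

*Step 3: isolating the lines.* We claim that there is a vector $Z\in\mathbb Z^E$ with entries $O(q^3)$ such that a $d$-element set $S$ has $Z(S)=0$ if and only if $S$ is a line.

A vector with all line sums zero is obtained by choosing freely the entries outside the last row and column of each array. Suppose that $Z(S)=0$ for all such vectors. Then in each array the incidence matrix of $S$ is a linear combination of the incidence matrices of lines, so it has entries $f_g+f'_h$, where $g$ is the row and $h$ the column. If neither $f$ nor $f'$ were constant, it would have at least three different entries. So $S$ meets each array in a union of rows or a union of columns. As $|S|=d$, it is a line.

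For every other $d$-element set, $Z(S)$ is therefore a nonzero linear form in the free entries. Choose these entries independently and uniformly from $\{1,\dots,|E|^3\}$. Each form vanishes with probability at most $|E|^{-3}$, and there are fewer than $|E|^3$ forms. This proves the claim.

Now put
$$M=(2\Gamma+2)q,\qquad z=\zeta+2\mu MZ,\qquad c=\kappa+AMZ.$$
Then
$$c(S)\le\Phi(z(S))\quad\text{for all }S\subseteq E\text{ with }|S|=d,\text{ with equality for lines}.\tag{6}$$
For lines this holds by the choice of $\kappa$. If $Z(S)\le-1$, then $c(S)\le\Gamma qA-AM\le0$. If $Z(S)\ge1$, then (5) gives
$$\Phi(z(S))\ge A\bigl(2MZ(S)-\Gamma q-2q\bigr)\ge A\bigl(MZ(S)+\Gamma q\bigr)\ge c(S).$$

*Step 4: the knapsack.* Fix a rational $\xi$ with $\alpha<\xi<\min\{\beta,1/d\}$ and $1/\xi\notin\mathbb Z$. Let $u=\lfloor1/\xi\rfloor$, so that $u\ge d$ and $\frac1{u+1}<\xi<\frac1u$. Let $b$ be a multiple of $\mu$ times the denominator of $\xi$. The instance consists of

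- $m=(1-u\xi)b/\mu$ small items;
- one item of weight $\xi b+z_h$ for every cell $h\in E$;
- a set $J$ of $u-d$ items of weight $\xi b$.

The entries of $z$ are $O(q^4)$. We can thus choose $b=O(q^4)$ such that $m\ge2q$ and all weights in $E\cup J$ exceed $\mu$ and lie in $(\alpha b,\beta b]\cap B^u$. The polytope $P$ of this instance belongs to $\mathcal K(\mu,\alpha,\beta)$ and has the required size. Any $u$ items of $E\cup J$ fit together, and no $u+1$ do.

With $K=\sum_{h\in E}|c_h|$, consider the inequality
$$\sum_{t=1}^ma_tx_t+\sum_{h\in E}c_hy_h+K\bigl(y(E)+2y(J)\bigr)\le\sum_{t=1}^ma_t+(2u-d)K.\tag{7}$$
Every feasible 0/1 point has $y(E)+2y(J)\le2u-d$. If this is strict, then (7) holds by the choice of $K$. Otherwise the point contains all of $J$ and a set $S$ of exactly $d$ cells. These items weigh $b-\mu m+z(S)$, so at least $\tau(z(S))$ small items are missing. Their coefficients sum to at least $\Phi(z(S))$, and (7) follows from (6).

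Thus (7) is valid. Moreover, for every line $S$, the set consisting of $J$, $S$ and the small items $\tau(z(S))+1,\dots,m$ gives a root.

*Step 5: the facet.* The polytope $P$ is full-dimensional, and (7) is valid and has roots. By linear programming duality, (7) is a nonnegative combination of facet defining inequalities that are tight at all of its roots. Take any one of these, and let $a'_1,\dots,a'_m$ be its coefficients on the small items.

First, $a'_t$ depends only on $a_t$. For $v\ge2$, the root given by the first row of the array of $v$ omits item $i(v)$ and contains all other small items with $a_t=v$. Exchanging $i(v)$ with any of them gives another root, so their $a'$-values agree. For the value 1, note that $j(3)=2$. The root given by the second row of the array of 3 omits item 1 and contains item 2, so $a'_1=a'_2$ in the same way.

Second, fix $v\ge2$. Add the equations given by the $d$ row roots of its array, and subtract those given by the $d$ column roots. The right-hand sides cancel, as do all terms from $E\cup J$. What remains is
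$$a'_{i(v)}=a'_{j(v)}+a'_{j(v)+1}.$$

By induction on $v$, these two facts give $a'_t=a'_1a_t$ for all $t\le m$. Since $a_1=1$ in (7), at least one inequality in the combination has $a'_1>0$. After division by $a'_1$, its coefficients on the small items are $a_1,\dots,a_m$. These are exactly the elements of $V$, and they include $1,v_1,\dots,v_s$. $\blacksquare$
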